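\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\LDA}{\mathrm{LDA}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\iprod}[1]{\langle #1\rangle}
\newcommand{\NO}{\textsc{NULL}}
\newcommand{\YES}{\textsc{PLANTED}}

\title{Finite Differences Hide a Subspace\\ from Low-Degree Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The failure of low-degree polynomials on a testing problem is commonly read as evidence that the problem is hard. Jia and Vijayaraghavan showed that this reading is wrong for robust subspace recovery. One can plant inverse-polynomial mass on a line in $\R^n$ while keeping the moments of a Gaussian scale mixture up to degree about $\sqrt{\log n/\log\log n}$, and a noise-tolerant polynomial time algorithm still detects the line. Their existence proof goes through the Carbery--Wright inequality, Hermite expansions and Tukey depth.

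We give a short, explicit proof based on the fact that finite differences annihilate polynomials. It also yields a stronger theorem: mass $\alpha$ can be planted on any proper subspace while $\Omega(1/\alpha^2)$ moments match exactly, so the matching holds up to degree $n^{\Omega(1)}$. Their bound on the low-degree advantage follows, in sharper form, from the same lemma and Cauchy--Schwarz.
\end{abstract}

\section{Introduction}

Many inference problems can be solved from few samples by exhaustive search and yet resist every known efficient algorithm. Reductions explain only some of these gaps, so much of the evidence for them consists of lower bounds in restricted models of computation. Low-degree polynomials are one of the most widely used models; see the surveys \cite{KWB,Wein}.

Suppose that we see $m$ independent samples from one of two distributions on $\R^n$, a planted distribution $P$ or a null distribution $Q$. The \emph{low-degree advantage} is
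\[
\LDA^{(m)}_{\le k}(P,Q)=\sup_{F}\frac{|\E_{P^{\otimes m}}F-\E_{Q^{\otimes m}}F|}{\sqrt{\Var_{Q^{\otimes m}}F}},
\]
where $F$ ranges over nonconstant polynomials of degree at most $k$ in the $mn$ coordinates. The low-degree conjecture of Hopkins \cite{Hop} predicts, for suitably symmetric problems, that a bounded advantage at degree well above logarithmic excludes efficient noise-tolerant tests. Versions of it have been refuted using error-correcting codes by Holmgren and Wein \cite{HW}, by Buhai, Hsieh, Jain and Kothari \cite{BHJK}, and, in its polynomial time form for graphs, by Mao \cite{Mao}.

Jia and Vijayaraghavan \cite{JV} found a failure that involves no coding theory. Their example is a case of \emph{robust subspace recovery} \cite{HM,BCPV}, in which a small fraction of the samples lie on an unknown subspace. The problem and the algorithm are both elementary. The proof that the moments can be matched is more involved, does not exhibit the planted distribution, and stops below logarithmic degree.

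\medskip
\noindent\textbf{Question:} \emph{Is there a direct reason why low-degree moments miss the subspace, and can the planted distribution be written down?}

\subsection{Our Result}

We answer both parts with one identity. The testing problem of \cite{JV} has the following hypotheses on the distribution of the samples.
\begin{itemize}
\item \NO: it is the rotationally invariant law $Q$ of $X=\lambda g$, where the \emph{scale} $\lambda\sim N(0,1)$ and the vector $g\sim N(0,I_n)$ are independent.
\item \YES: it gives mass at least $\alpha$ to some subspace $S$ of dimension $d$.
\end{itemize}
Since $Q$ has a density, it gives no mass to any proper subspace. We call the samples in $S$ \emph{inliers}.

\begin{theorem}[Moment matching up to degree $n^{\Omega(1)}$]\label{thm:main}
Fix $c>0$, $p\in[0,1)$ and an integer $d\ge0$. Let $n$ be large and let $\alpha=n^{-c}$. For every $d$-dimensional subspace $S\subset\R^n$ there is an explicit distribution $P_S$ with the following properties.
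\begin{enumerate}
\item With probability $\alpha$, a sample from $P_S$ comes from a Gaussian whose support is exactly $S$. Otherwise it comes from a density that is within a factor $2$ of the density of $Q$. For $d=0$, the distribution $P_S$ is rotationally invariant.
\item $P_S$ and $Q$ have the same moments up to degree $k=\lfloor n^{2c}/36^2\rfloor$, and $\LDA^{(m)}_{\le k}(P_S,Q)=0$ for every $m$.
\item An algorithm that does not know $S$ tells $P_S$ from $Q$ with probability $1-o(1)$, using $m=\lceil n^c\log n\rceil$ samples and time $O(m^2n)$, or $O(mn)$ if $d=0$. It still succeeds if each sample is redrawn from $Q$ with probability $p$ and then moved by an adversary, as in Definition~\ref{def:noise}.
\end{enumerate}
\end{theorem}

Items 1 and 2 follow from Theorem~\ref{thm:match}, and item 3 from Theorem~\ref{thm:algo}. The case $d=1$ gives the main theorem of Jia and Vijayaraghavan \cite[Theorem 2]{JV}, with the degree raised from $O(\sqrt{\log n/\log\log n})$ to $\Omega(n^{2c})$. The case $d=0$ gives their second result \cite[Informal Theorem 3]{JV}, which asks only for a bounded advantage at degree $O(n^c/\log n)$.

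They prove that second result for the particular mixture $(1-\alpha)Q+\alpha\delta_0$, where $\delta_0$ is the point mass at the origin. We cover this distribution as well.

\begin{theorem}[LDA bound for a point mass]\label{thm:point}
For all $n,m,k\ge1$ and $\alpha\in[0,1]$,
\[
\LDA^{(m)}_{\le k}\big((1-\alpha)Q+\alpha\delta_0,\;Q\big)\le\sqrt{\big(1+130\,\alpha^2\sqrt k\big)^m-1}.
\]
\end{theorem}

The bound in \cite[Theorem 17]{JV} has $O(k)$ in place of $130\sqrt k$.

\paragraph{Algorithms and Noise Tolerance.}
The main simplification is in the lower bounds. To make the proof of Theorem~\ref{thm:main} complete, we also analyze one test that handles both noise models of \cite{JV}. It relies on the same two facts as their algorithms: null samples are rarely short, and they are nearly orthogonal to each other.

\paragraph{Comparison to the Earlier Proof.}
The only previous proof we know is that of \cite{JV}. It compares the mean and the variance of a polynomial by a Hermite expansion, applies Carbery--Wright, and converts the resulting two-sided anti-concentration bound to a one-sided one. This shows that a perturbed moment vector has positive Tukey depth, and a theorem on random polytopes then supplies a distribution. The planted mass is $k^{-O(k^2)}$. We use none of these steps, and the planted mass is $1/(36\sqrt k)$. In both constructions the inliers are short. On a line, ours have variance $1/(8k)$, while theirs must have moments below a radius that is not quantified.

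\paragraph{Comparison to Other Moment Matching Constructions.}
Gauss--Hermite quadrature, used for statistical query lower bounds by Diakonikolas, Kane and Stewart \cite{DKS}, matches $k$ moments of $N(0,1)$ with an atom of order $1/\sqrt k$ at zero. Applying it to the scale would give another proof of moment matching for $d=0$. That route needs the theory of orthogonal polynomials, and it puts every inlier at the origin, so no direction is planted. Diakonikolas and Kane \cite{DK} use $k$-wise independence to alter a Gaussian at resolution $1/\sqrt k$ without changing $k$ moments.

Alternating binomial weights are a classical source of functions orthogonal to polynomials. They appear in dual polynomials for approximate degree \cite{Spa}, and in a moment-preserving perturbation of the Gaussian density in \cite[Proposition C.1]{Wan}. The kernel in our Lemma~\ref{lem:kernel} is an instance of the averaged central differences of Foucart, Kryakin and Shadrin \cite[Section 3]{FKS}. What we add is a choice of step sizes that keeps the kernel away from zero and under a Gaussian envelope, and its use for planting a subspace. Averaging out $g$ to obtain a polynomial in the scale alone is an idea from the proof of \cite[Theorem 17]{JV}.

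\subsection{Technical Overview}

\paragraph{Imitating Inliers by Weighted Null Samples.}
We find a signed weight $W$ with $|W|=O(\sqrt k)$ such that a null sample weighted by $W$ has the same first $k$ moments as an inlier. We then add mass $\alpha$ of inliers to $Q$ and subtract $\alpha$ times the weighted copy of $Q$. No moment of degree at most $k$ changes, and the result is nonnegative as long as $\alpha|W|\le1$.

\paragraph{Finding the Weight.}
An inlier is a sample whose scale outside $S$ is zero. A central difference of order $2k$ expresses the value of a polynomial at scale zero through its values at the scales $\pm t,\dots,\pm kt$. The coefficient at $\pm jt$ has size at most $e^{-j^2/(2k)}$. For $t\le1/\sqrt k$, this decays at least as fast as the Gaussian density of the null scale. Averaging over $t$ spreads the point evaluations into a density, which gives $W$.

\section{Preliminaries}

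\subsection{From One Sample to Many}

Let $X\sim Q$, and let $L$ be a bounded random variable on the same probability space. Suppose that $\E_Pf=\E[Lf(X)]$ for every polynomial $f$ of degree at most $k$. If $(X_i,L_i)$ are independent copies of $(X,L)$, then
\begin{equation}\label{eq:lift}
\E_{P^{\otimes m}}F=\E\big[L_1\cdots L_m\,F(X_1,\dots,X_m)\big]\qquad\text{whenever }\deg F\le k.
\end{equation}
Indeed, for a monomial $F$ both sides factor over the samples, and the factors agree. With $L=1$, this says that matching $k$ moments implies $\LDA^{(m)}_{\le k}=0$.

\subsection{Central Differences}

Let $k\ge1$, and let $h$ be a univariate polynomial of degree at most $k$. The operation $h(x)\mapsto h(x+t)-h(x)$ lowers the degree, so $2k$ applications give zero. Evaluating at $x=-kt$ gives $\sum_{j=-k}^k(-1)^j\binom{2k}{k+j}h(jt)=0$. We solve for the middle term:
\begin{equation}\label{eq:diff}
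h(0)=\sum_{j=1}^k(-1)^{j-1}w_j\big(h(jt)+h(-jt)\big),\qquad w_j=\binom{2k}{k+j}\Big/\binom{2k}{k}.
\end{equation}
The weights $w_j$ decrease with $j$, and
\begin{equation}\label{eq:weights}
w_j=\prod_{i=1}^j\Big(1-\frac{2i-1}{k+i}\Big)\le\exp\Big(-\sum_{i=1}^j\frac{2i-1}{2k}\Big)=e^{-j^2/(2k)}.
\end{equation}

\section{An Explicit Moment Matching Instance}\label{sec:match}

Fix $k\ge1$ and a subspace $S\subset\R^n$ of dimension $0\le d<n$. Let $\Pi$ be the orthogonal projection onto $S$, and put
\[
\sigma=\frac1{2\sqrt k},\qquad G_S=N\Big(0,\frac{\sigma^2}{d+1}\Pi\Big).
\]
The inliers will be drawn from $G_S$. For $d=0$ we have $G_S=\delta_0$.

\begin{theorem}\label{thm:match}
For every $0<\alpha\le1/(36\sqrt k)$ there is a distribution $R$ with $\frac12Q\le R\le2Q$ such that $P_S=\alpha G_S+(1-\alpha)R$ has the same moments as $Q$ up to degree $k$.
\end{theorem}

We derive the theorem from the following lemma, which is proved in Section~\ref{sec:weight}.

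\begin{lemma}[Weighting lemma]\label{lem:weight}
Let $X=\lambda g$ be a null sample. There is a function $W$ of $(\lambda,\Pi X)$, equal to zero when $|\lambda|<\sigma$ and satisfying $|W|\le9/|\lambda|$ otherwise, such that
\[
\E[Wf(X)]=\E_{G_S}f\qquad\text{for every polynomial $f$ of degree at most $k$.}
\]
In particular, $\E W=1$ and $|W|\le18\sqrt k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
Since $|\alpha W|\le\frac12$ and $\alpha\le\frac1{36}$, the random variable $(1-\alpha W)/(1-\alpha)$ lies in $[\frac12,2]$. It has mean one. Reweight the law of $(\lambda,X)$ by it, and let $R$ be the resulting law of $X$. Then $\frac12Q\le R\le2Q$, and for $\deg f\le k$,
\[
\E_{P_S}f=\alpha\,\E_{G_S}f+\E[(1-\alpha W)f(X)]=\E_Qf.\qedhere
\]
\end{proof}

If $d=0$, the weight depends only on $\lambda$, so $P_S$ is rotationally invariant. If $S$ is the last coordinate axis, the weight depends only on $(\lambda,X_n)$. Given this pair, the other coordinates therefore keep their law $N(0,\lambda^2I_{n-1})$. So $P_S$ also has the precise form required in the formal statement \cite[Theorem 8]{JV}: their $\mu_1$ is $N(0,1/(8k))$, and their $\mu_2$ is the reweighted law of $(\lambda,X_n)$.

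\subsection{Constructing the Weight}\label{sec:weight}

We first treat polynomials in the scale alone.

\begin{lemma}\label{lem:kernel}
There is a compactly supported step function $K$, equal to zero for $|\lambda|<\sigma$ and satisfying $|K(\lambda)|\le2e^{-\lambda^2/2}/|\lambda|$ elsewhere, such that $\int K(\lambda)h(\lambda)\,d\lambda=h(0)$ for every polynomial $h$ of degree at most $k$.
\end{lemma}

\begin{proof}
Average \eqref{eq:diff} over $t$ uniform in $[\sigma,2\sigma]$. As $jt$ is uniform in $[j\sigma,2j\sigma]$, we get $h(0)=\int Kh$ with
\[
K(\lambda)=\sum_{j=1}^k(-1)^{j-1}\frac{w_j}{j\sigma}\,\ind\big[j\sigma\le|\lambda|\le2j\sigma\big].
\]
This vanishes for $|\lambda|<\sigma$. For any fixed $\lambda$, the nonzero terms are consecutive, alternate in sign and decrease in size. If there are any, $|K(\lambda)|$ is at most the size of the first. Its index satisfies $j\ge|\lambda|/(2\sigma)=\sqrt k\,|\lambda|$. Hence $1/(j\sigma)\le2/|\lambda|$, and $w_j\le e^{-\lambda^2/2}$ by \eqref{eq:weights}.
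\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
Take independent vectors $U\sim G_S$ and $Y\sim N(0,I_n-\frac1{d+1}\Pi)$. For fixed $\lambda$ with $|\lambda|\ge\sigma$, the Gaussian vector $U+\lambda Y$ has covariance $s^2\Pi+\lambda^2(I_n-\Pi)$, where
\[
s^2=\frac{d\lambda^2+\sigma^2}{d+1}\in\Big[\frac{d}{d+1}\lambda^2,\;\lambda^2\Big].
\]
Its density $r_\lambda$ with respect to $N(0,\lambda^2I_n)$ is $1$ if $d=0$, and otherwise is
\[
r_\lambda(x)=\Big(\frac{\lambda^2}{s^2}\Big)^{d/2}\exp\Big(-\frac{\norm{\Pi x}^2}{2}\Big(\frac1{s^2}-\frac1{\lambda^2}\Big)\Big)\le\Big(1+\frac1d\Big)^{d/2}\le\sqrt e.
\]
Let $\varphi$ be the standard normal density. Define $W=0$ for $|\lambda|<\sigma$, and
\[
W=\frac{K(\lambda)}{\varphi(\lambda)}\,r_\lambda(X)\qquad\text{for }|\lambda|\ge\sigma.
\]
Then $|W|\le2\sqrt{2\pi e}/|\lambda|\le9/|\lambda|$. If $\deg f\le k$, then $h(t)=\E f(U+tY)$ is a polynomial in $t$ of degree at most $k$. Conditioning on $\lambda$ and using Lemma~\ref{lem:kernel},
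\[
\E[Wf(X)]=\int K(\lambda)h(\lambda)\,d\lambda=h(0)=\E f(U).\qedhere
\]
\end{proof}

\section{Bounded LDA via the Same Weight}\label{sec:lda}

If we add the inliers without subtracting anything, the moments no longer match. The weight then stands in for a likelihood ratio, and the usual second moment calculation (see \cite{KWB}) applies. Theorem~\ref{thm:point} is the case $S=\{0\}$ of the next statement.

\begin{theorem}\label{thm:lda}
With the notation of Section~\ref{sec:match}, let $P=(1-\alpha)Q+\alpha G_S$ for any $\alpha\in[0,1]$. Then $\LDA^{(m)}_{\le k}(P,Q)^2\le(1+130\,\alpha^2\sqrt k)^m-1$ for every $m$.
\end{theorem}

\begin{proof}
Put $L=1+\alpha(W-1)$. By Lemma~\ref{lem:weight}, we have $\E L=1$ and $\E_Pf=\E[Lf(X)]$ for $\deg f\le k$. Also,
\[
\Var\,L\le\alpha^2\,\E W^2\le\frac{2\alpha^2}{\sqrt{2\pi}}\int_\sigma^\infty\frac{81}{\lambda^2}\,d\lambda\le130\,\alpha^2\sqrt k.
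\]
By \eqref{eq:lift}, the difference $\E_{P^{\otimes m}}F-\E_{Q^{\otimes m}}F$ is the covariance of $L_1\cdots L_m$ and $F(X_1,\dots,X_m)$. Cauchy--Schwarz bounds the squared advantage by $\Var(L_1\cdots L_m)=(1+\Var\,L)^m-1$.
\end{proof}

\section{A Single Noise-Tolerant Algorithm}\label{sec:algo}

In this section the \YES{} distribution may be any distribution with mass at least $\alpha$ on a $d$-dimensional subspace $S$. Let $n\ge3$ and $p\in[0,1)$, and put
\[
D=d+1,\qquad\beta=\alpha(1-p),\qquad\tau=\frac{\beta\sqrt n}{4000}.
\]

\begin{defn}[Noisy samples]\label{def:noise}
Each of the $m$ samples is independently replaced, with probability $p$, by a fresh sample from $Q$. Call the result $x_1,\dots,x_m$. An adversary sees these points and outputs any $\tilde x_1,\dots,\tilde x_m$ with
\[
\norm{\tilde x_i-x_i}\le\frac{\norm{x_i}}{8D}+\frac{\tau}{32D}.
\]
\end{defn}

The first term is the relative error allowed in \cite[Theorem 20]{JV}. The second, of order $\beta\sqrt n/D$, covers the additive error allowed in \cite[Theorem 24]{JV}.

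\begin{tcolorbox}
\begin{center}\textbf{Length and Angle Test}\end{center}
\textbf{Input:} points $\tilde x_1,\dots,\tilde x_m$ and parameters $d,\beta$.
\begin{enumerate}
\item Call $i$ \emph{short} if $\norm{\tilde x_i}\le\tau$, and \emph{long} otherwise. If at least $\beta m/8$ indices are short, output \YES.
\item If $d\ge1$ and two long indices $i\ne j$ have $|\cos\angle(\tilde x_i,\tilde x_j)|\ge1/(2D)$, output \YES.
\item Otherwise output \NO.
\end{enumerate}
\end{tcolorbox}

\begin{theorem}\label{thm:algo}
On noisy samples, under either hypothesis, the test errs with probability at most
\[
e^{d-\beta m/2}+m^2e^{-n/(200D^2)}.
\]
It uses $O(m^2n)$ arithmetic operations, and $O(mn)$ if $d=0$.
\end{theorem}

For $\delta\in(0,1)$, the first term is at most $\delta/4$ once $m\ge2D\log(4/\delta)/\beta$, which is the sample size in \cite[Theorem 24]{JV}. With the parameters of Theorem~\ref{thm:main}, we have $\beta m\ge(1-p)\log n$ and $m=n^{O(1)}$, so both terms are $o(1)$.

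\begin{proof}
The running time is immediate. We first record the effect of the noise. If $i$ is short, then $\frac78\norm{x_i}\le\frac{33}{32}\tau$, so $\norm{x_i}\le2\tau$. If $i$ is long, then $\frac98\norm{x_i}>\frac{31}{32}\tau$, so $\norm{x_i}>\tau/2$ and $\norm{\tilde x_i-x_i}\le\frac3{16D}\norm{x_i}$. In that case $\angle(x_i,\tilde x_i)\le\arcsin\frac3{16D}\le\frac1{5D}$. Therefore
\begin{equation}\label{eq:angle}
|\cos\angle(\tilde x_i,\tilde x_j)-\cos\angle(x_i,x_j)|\le\frac2{5D}\qquad\text{for all long }i,j.
\end{equation}
Write $M=\beta m$, and $u_i=x_i/\norm{x_i}$ when $x_i\neq0$.

\medskip\noindent\textbf{\YES{} case (completeness).}
The points $x_i$ lie in $S$ independently, each with probability at least $\beta$. The number $N$ of inliers thus satisfies $\E e^{-N}\le e^{-(1-1/e)M}\le e^{-5M/8}$. By Markov's inequality, $N>M/8+d$ except with probability $e^{d-M/2}$.

Suppose that this holds and step 1 does not accept. Then $d+1$ of the inliers are long. They are nonzero, so $d\ge1$. They lie in $S$, so their directions satisfy a nontrivial relation $\sum_jc_ju_j=0$, which we scale so that $c_i=1=\max_j|c_j|$ for some $i$. Taking the inner product with $u_i$ shows that $|\iprod{u_i,u_j}|\ge1/d>1/D$ for one of the other $d$ indices $j$. By \eqref{eq:angle}, step 2 accepts.

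\medskip\noindent\textbf{\NO{} case (soundness).}
Now the $x_i$ are independent samples from $Q$. Since $\varphi\le1/\sqrt{2\pi}$ and $\E\norm g^{-2}=1/(n-2)\le3/n$,
\[
\Pr\big[\norm{\lambda g}\le2\tau\big]\le\frac{4\tau}{\sqrt{2\pi}}\,\E\norm g^{-1}\le\frac{3\tau}{\sqrt n}=\frac{3\beta}{4000}.
\]
So the number $N'$ of points with $\norm{x_i}\le2\tau$ satisfies $\E e^{5N'}\le\exp(3e^5M/4000)\le e^{M/8}$. Step 1 accepts only if $N'\ge M/8$, which has probability at most $e^{-M/2}$ by Markov's inequality.

The directions $u_i$ are independent and uniform on the sphere. The standard bound on spherical caps \cite[Lemma 2.2]{Ball} gives $\Pr[|\iprod{u_i,u_j}|\ge t]\le2e^{-nt^2/2}$ for $i\ne j$. Hence all pairs have $|\iprod{u_i,u_j}|<1/(10D)$, except with probability $m^2e^{-n/(200D^2)}$. On this event, \eqref{eq:angle} shows that step 2 does not accept.
\end{proof}

\end{document}
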